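\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Combinatorial Sleeping Bandits with Fairness Constraints and Submodular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial sleeping bandit with fairness constraints, a player selects at most $m$ of the currently available arms in each round and owes each of the $N$ arms a minimum share of the rounds. Li, Liu, and Ji introduced this model for linear rewards and asked what can be achieved for submodular rewards. We answer the question when both the monotone submodular reward function and the availability distribution are unknown. If no arm ever sleeps, a constant fraction of the optimal reward can be learned. We show that with sleeping arms the best fraction attainable in polynomially many rounds is $\tilde\Theta(N^{-1/4})$, in the worst case over $m$. It is attained by a polynomial-time algorithm, \emph{Peeling with Fairness Guarantee (PFG)}, which sees one noisy reward per round and meets every feasible fairness requirement. The matching lower bound holds even without noise, fairness constraints, or computational limits. The method behind PFG also settles a question in learning theory that dates from 2011. We prove that monotone submodular functions can be learned from samples in polynomial time, under any distribution, within a factor $O(N^{1/3}\log N)$, and that they have polynomial-size sketches with the same factor. This improves on the $O(\sqrt N)$ bound of Balcan and Harvey and matches their $\tilde\Omega(N^{1/3})$ lower bound.
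\end{abstract}

\section{Introduction}

Many allocation systems repeatedly pick a small group from a changing pool and must give every member of the pool a share of the work. Li, Liu, and Ji~\cite{llj} modeled this as a \emph{combinatorial sleeping multi-armed bandit with fairness constraints (CSMAB-F)}. They solved the problem when the reward of a group is a weighted sum of individual rewards.

In practice the members of a group overlap. Consider a crowdsensing platform that recruits $m$ of the workers who are online. Two workers in the same district report much the same information, so the value of a group is submodular, and the platform does not know the overlaps in advance. The same is true of similar advertisements on a page and of clients with similar data in federated learning. The authors of~\cite{llj} left open how to design efficient and fair learning algorithms for such rewards.

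If every arm is always available, the player can run a greedy algorithm slowly, spending many rounds on each marginal value. This earns a $1-1/e$ fraction of the optimum. Sleeping arms break the approach. The set of available arms may never occur again, and the player gets only one play from it. A good choice must therefore be inferred from \emph{other} sets seen earlier. Even without fairness constraints, the obvious strategies of playing the best single arm or $m$ random arms guarantee only an approximation ratio of $\min\{m,N/m\}$, which can be $\sqrt N$. We determine the best possible ratio. Our contributions are as follows.

First, we develop the PFG algorithm. It runs in polynomial time, satisfies every feasible fairness requirement, and achieves the ratio $\tilde O(\min\{m,N^{1/4}\})$ against the best fair policy that knows the instance (Theorems~\ref{thm:fair} and~\ref{thm:regret}). Throughout, a tilde hides factors polylogarithmic in $N$ and the horizon. The main idea is to split the available set into a few pieces shared with sets seen before, and a residue that has little in common with any one earlier residue. Each piece can be judged by its earlier set. For the residues, small pairwise intersections and submodularity together imply that a few of them account for most of the value of all the others.

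Second, we prove that no policy achieves a ratio better than $\tilde\Omega(\min\{m,(N/m)^{1/3}\})$ in polynomially many rounds (Theorem~\ref{thm:lower}). PFG is thus optimal up to logarithmic factors for every $m\le N^{1/4}$, and \emph{the optimal ratio in the worst case over $m$ is $\tilde\Theta(N^{1/4})$}.

Finally, we apply the same decomposition to learning and sketching monotone submodular functions. Balcan and Harvey~\cite{bh} placed the best approximation factor between $\tilde\Omega(N^{1/3})$ and $O(\sqrt N)$. To the best of our knowledge, this gap has remained open. \emph{We close it with a polynomial-time learner whose factor is $O(N^{1/3}\log N)$} (Theorem~\ref{thm:pmac}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} develops PFG, and Section~\ref{sec:results} states its guarantees and the lower bound. Section~\ref{sec:app} treats learning and sketching, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

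\section{Related Work}\label{sec:related}

Regret bounds for sleeping bandits were established in~\cite{kns}; see~\cite{hhp} for recent results on the combinatorial version. Minimum selection fractions were added in~\cite{llj} and studied further in~\cite{patil,lxwf}. These works treat linear rewards.

Submodular rewards have been combined with sleeping arms or with fairness when the form of the reward is known. The work of~\cite{cxl} allows sleeping arms, but the reward is a known function of unknown arm qualities. The work of~\cite{llj2} obtains the fraction $1-1/e$ under fairness constraints, given a value oracle and arms that never sleep. Contextual submodular prediction~\cite{ross} competes with a given class of policies and does not bound the distance from that class to the optimal policy.

For an unknown submodular function and a fixed set of arms, $(1-1/e)$-regret of order $T^{2/3}$ is obtained in~\cite{sg,fourati,tjj}, and for matroids in~\cite{wz}. Order $\sqrt T$ was recently obtained in~\cite{nt}. Our lower bound shows that none of these guarantees extends to sleeping arms with polynomial dependence on $N$.

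A monotone submodular function can be approximated everywhere within $\tilde O(\sqrt N)$ from value queries, and this is tight for that kind of access~\cite{ghim}; see also~\cite{cd}. For learning from samples and for sketching, $\tilde\Theta(\sqrt N)$ is the answer for the larger classes of XOS and subadditive functions~\cite{bdfknr,bciw}. For submodular functions the known bounds are those of~\cite{bh}. The exponent $1/4$ also occurs in optimization from samples~\cite{brs}. There the learner cannot choose which sets to observe and must output one set, so the problem and the reason for the exponent are different.

We use several earlier ideas. The virtual queues and the drift analysis follow~\cite{neely,llj}. Discarding arms that add little to a random sample is the idea of adaptive sampling~\cite{bs}, which needs value queries on the very set being filtered. The second step of our lower bound adapts the matroid construction of~\cite{bh}, and our learner, like theirs, ends by finding a linear separator. The new ingredients are the peeling decomposition, the bounds on its residue, and a submodular function that hides one useful arm in each of very many dense sets.

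\section{System Model and Problem Formulation}\label{sec:model}

Let $\N=\{1,\dots,N\}$ be the set of arms, with $N\ge2$ and $1\le m\le N$. In round $t=0,1,\dots$, the player observes the set $A(t)\subseteq\N$ of available arms. These sets are i.i.d.\ with an unknown distribution $P_{\mathbf A}$, under which different arms may be arbitrarily correlated. The player plays a set $S(t)\subseteq A(t)$ with $|S(t)|\le m$. She observes only a reward in $[0,1]$, drawn independently from a distribution that depends on $S(t)$ alone and has mean $f(S(t))$.

The function $f:2^{\N}\to\mathbb R_+$ is unknown, monotone, and submodular, and $f(\emptyset)=0$. That is, the marginal value $f(e\mid S)\triangleq f(S\cup\{e\})-f(S)$ is nonnegative and nonincreasing in $S$. Such a function is subadditive and satisfies
\begin{equation}\label{eq:marg}
f(S)\le f(F)+\sum_{e\in S}f(e\mid F)\quad\text{for all }S,F.
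\end{equation}
Also, if each arm of $S$ lies in a random set $U$ with probability at least $p$, then
\begin{equation}\label{eq:frac}
\E f(S\cap U)\ge p\,f(S).
\end{equation}
To see this, order $S$ and give each arm its marginal value over its predecessors. These values sum to $f(S)$, and their sum over any subset is at most the value of that subset.

Let $d_i(t)=\one\{i\in S(t)\}$. As in~\cite{llj}, a known vector $\mathbf r\in[0,1]^N$ imposes the fairness constraints
\begin{equation}\label{eq:fair}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[d_i(t)]\ge r_i\quad\forall i\in\N.
\end{equation}

An \emph{$A$-only policy} $\pi$ chooses $S(t)$ as a randomized function of $A(t)$. Let $V(\pi)$ be its mean reward and $\mathbf x(\pi)$ its vector of selection probabilities. We call $\mathbf r$ \emph{feasible} if $\mathbf x(\pi)\ge\mathbf r$ for some such $\pi$, and we then set
\[
R^*\triangleq\max\{V(\pi):\mathbf x(\pi)\ge\mathbf r\}.
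\]
Averaging any policy over time gives an $A$-only policy, and these form a compact set. Hence no policy satisfies~\eqref{eq:fair} for an infeasible $\mathbf r$, and no fair policy earns more than $R^*$ in the long run. For a \emph{ratio} $\alpha\ge1$, the time-average $\alpha$-regret is
\[
R^{\alpha}(T)\triangleq\frac{R^*}{\alpha}-\frac1T\sum_{t=0}^{T-1}\E f(S(t)).
\]
With exponentially many rounds, each availability set can be treated as a separate bandit. We ask for the smallest $\alpha$ for which the regret becomes small after $\poly(N)$ rounds.

We write $\kappa\triangleq\min\{m,\lceil N^{1/4}\rceil\}$. For a nonempty set $X$, let $D_j(X)$ be the set formed by $j$ independent uniform draws from $X$. Define
\[
b_j(X)\triangleq\E f(D_j(X)),\qquad g_e(X)\triangleq\E f(e\mid D_{j-1}(X)),
\]
where the value of $j$ in $g_e$ will be clear from the context. Since $b_j(X)$ is concave in $j$ and $b_0(X)=0$,
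\begin{equation}\label{eq:gsum}
\sum_{e\in X}g_e(X)=|X|\,\big(b_j(X)-b_{j-1}(X)\big)\le\frac{|X|\,b_j(X)}{j}.
\end{equation}

\section{The PFG Algorithm}\label{sec:alg}

A random sample of the available arms can do badly because redundant arms crowd out the useful ones. PFG therefore learns a sequence of \emph{filters}. Each filter halves the set of candidates on average. It can discard valuable arms only if a random sample of the current candidates is already valuable, so sampling after a random number of filters is a good policy. We first describe the decomposition that the filters use, then the filters, and then the prices and queues that enforce fairness.

\subsection{Peeling Chains}

Let $B$ be a random set of arms with $s/2<|B|\le s$. A list of sets $C_1,\dots,C_k$, called \emph{centers}, \emph{peels} a set $X$ as follows. For $i=1,\dots,k$, if what is left of $X$ shares at least $s/\kappa$ arms with $C_i$, we remove these shared arms and call them the \emph{piece} $P_i(X)$. Otherwise $P_i(X)=\emptyset$. What is left at the end is the \emph{residue} $\rho(X)$. A set of size at most $s$ has at most $\kappa$ nonempty pieces.

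To form a \emph{random chain}, draw $k$ uniformly from $\{0,\dots,N^2-1\}$ and draw independent copies $B_1,\dots,B_k$ of $B$. Let $C_i$ be the residue of $B_i$ under $C_1,\dots,C_{i-1}$. For a fixed chain and two fresh copies $B,B'$, the \emph{collision probability} is
\[
\chi\triangleq\PP\big(|\rho(B)\cap\rho(B')|\ge s/\kappa\big).
\]

\begin{lemma}\label{lem:chain}
For any positive integer $\kappa$, a random chain has the following properties.

(a) $\E\chi\le\kappa/N^2$.

(b) For any function $\psi\ge0$ and a fresh copy $B$,
\[
\E\sum_{i}\psi(B_i,P_i(B))=\E\sum_i\psi(B,P_i(B)).
\]
\end{lemma}

\subsection{Filters}\label{sec:filter}

Suppose that the player can request fresh copies of $B$ and make one play from each. She is given a sample size $j\le m$, a tolerance $\delta\in(0,1)$, and a number $u\ge\max\{\E b_j(B),\delta\}$. She builds a map $\Phi$ with $\Phi(X)\subseteq X$ as follows. Here $M$ is a sufficiently large polynomial in $N/\delta$.

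\emph{Case 1: $j\le\kappa$.} Play one uniformly random arm from each of $32N^2M$ copies. The filter keeps the arms that were played fewer than $M$ times and those whose first $M$ rewards average at least $9u$.

\emph{Case 2: $j>\kappa$ and $s\le j$.} The filter keeps nothing.

\emph{Case 3: $\kappa<j<s$.} To \emph{probe} a set $X$, draw $D=D_{j-1}(X)$, a uniform $e'\in X$, and a uniform sign $\xi$. Play $D\cup\{e'\}$ if $\xi=1$ and $D$ otherwise. If the reward is $y$, then
\[
\hat g_e(X)\triangleq2|X|\,\xi\,y\,\one\{e=e'\}
\]
is an unbiased estimate of $g_e(X)$ for every $e\in X$.

Draw $M$ independent random chains, and probe each of their sets $B_i$ when it appears. For a fixed chain, let
\[
p_e\triangleq\PP(e\in\rho(B)),\qquad q_e\triangleq\E\big[g_e(B)\one\{e\in\rho(B)\}\big].
\]
Call arm $e$ \emph{$a$-ordinary} if
\begin{equation}\label{eq:ordinary}
p_e\ge\frac{s}{aN}\qquad\text{and}\qquad q_e\le\frac{a\,u\,p_e}{j}.
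\end{equation}
For each chain, estimate all $p_e$ and $q_e$ from $M$ further probed copies. Let $Y$ be the set of arms whose estimates satisfy~\eqref{eq:ordinary} with $a=48$.

Given a new set $X$, peel it by every chain and compute two averages over the chains for each $e\in X$:
\begin{itemize}
\item $\hat v_e(X)$, the average of $\one\{e\in\rho(X)\setminus Y\}$;
\item $\hat\sigma_e(X)$, the average of $\sum_i\hat g_e(B_i)\one\{e\in P_i(X)\}$.
\end{itemize}
The filter keeps $e$ if $\hat v_e(X)\ge5/8$ or $\hat\sigma_e(X)\ge8.5u/j$. Applying the filter needs no play from $X$.

\begin{lemma}\label{lem:filter}
There is an absolute constant $C\ge10$ such that the following holds with probability at least $1-\delta$ over the construction. We have $\E|\Phi(B)|\le s/4$, and every random set $O\subseteq B\setminus\Phi(B)$ satisfies
\begin{equation}\label{eq:filter}
\E f(O)\le C\kappa u\Big(\one\{j>\kappa\}+\frac{\E|O|}{j}\Big).
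\end{equation}
\end{lemma}

\subsection{Policies for Given Prices}\label{sec:price}

Fairness will enter through prices $\boldsymbol\lambda\in\mathbb R_+^N$. For an availability set $Z$, let $\Top(Z)$ consist of its $\min\{m,|Z|\}$ arms of highest price. Playing $S$ in its place has the cost
\[
\cost(S)\triangleq\sum_{i\in\Top(Z)}\lambda_i-\sum_{i\in S}\lambda_i\ge0.
\]
For $e\in Z\setminus\Top(Z)$ and $k\le m$, let $c_k(e)$ be the average of the $k$ lowest prices in $\Top(Z)$, minus $\lambda_e$. It is nonnegative and nondecreasing in $k$. \emph{Swapping in} a set $S\subseteq Z\setminus\Top(Z)$ means playing $\Top(Z)$ with its $|S|$ cheapest arms replaced by $S$. This costs $\sum_{e\in S}c_{|S|}(e)$.

Fix an accuracy $\epsilon\in(0,1)$. Let $\delta$ be a power of two with $1/\delta=\poly(N/\epsilon)$, chosen in Appendix~\ref{app:price}. Let $k$ range over the powers of two in $[1,m]$ and $c$ over those in $[\delta,1]$. For each pair $(k,c)$, start from
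\[
B^{0}=\{e\in Z\setminus\Top(Z):c/2<c_k(e)\le c\},
\]
omitting the lower limit when $c=\delta$. We define sets $B^{\ell+1}\subseteq B^\ell$, as functions of $Z$, for $0\le\ell<\bar\ell\triangleq\lceil\log_2(N/\delta)\rceil$. There are $\Gamma=O(\log^3(N/\epsilon))$ triples $(k,c,\ell)$.

A \emph{cell} is a triple together with the event $s/2<|B^\ell|\le s$, for a power of two $s$. We process the cells in order of $\ell$, always using fresh rounds.
\begin{enumerate}
\item Estimate the probability of the cell within $\delta/2$. If the estimate is below $3\delta/2$, \emph{drop} the cell and set $B^{\ell+1}=\emptyset$ on it.
\item Otherwise, for each $j\le k$, find by sampling a number $u_j$ that exceeds $\E[b_j(B^\ell)\mid\text{cell}]$ by between $\delta$ and $3\delta$.
\item Take the least $j\le k$ with $C\kappa u_j/j\le c/2$, or $j=k$ if there is none. The cell is \emph{active} unless $j=1$ satisfies this inequality.
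\item Build a filter $\Phi$ for the law of $B^\ell$ given the cell, with this $j$ and $u=u_j$. Set $B^{\ell+1}=\Phi(B^\ell)$ on the cell.
\end{enumerate}
This training is given a fixed budget of $T_0=\poly(N/\epsilon)$ rounds. Cells not finished by then are dropped.

The resulting $A$-only policy $\pi_{\boldsymbol\lambda}$ plays $\Top(Z)$ with probability $1/2$. Otherwise it picks a triple uniformly. If $Z$ lies in an active cell of that triple, it swaps in $D_j(B^\ell)$, and if not it plays $\Top(Z)$. Define
\begin{equation}\label{eq:alpha}
\alpha\triangleq18C\kappa\Gamma=O\big(\min\{m,N^{1/4}\}\log^3(N/\epsilon)\big).
\end{equation}

\begin{lemma}\label{lem:price}
For every $\boldsymbol\lambda\ge0$ and every $A$-only policy $\pi$,
\[
\E\big[\alpha V(\pi_{\boldsymbol\lambda})+\boldsymbol\lambda\cdot\mathbf x(\pi_{\boldsymbol\lambda})\big]\ge V(\pi)+\boldsymbol\lambda\cdot\mathbf x(\pi)-\epsilon,
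\]
where the expectation is over the training.
\end{lemma}

\subsection{Virtual Queues}

The prices come from the virtual queues used in~\cite{llj}:
\begin{equation}\label{eq:queue}
Q_i(t+1)=[Q_i(t)+r_i-d_i(t)]^+,\qquad Q_i(0)=0.
\end{equation}
PFG works in frames of growing length, so that training takes a vanishing share of the rounds. It is summarized in Algorithm~\ref{alg}. Each round takes $\poly(N/\epsilon)$ arithmetic operations.

\begin{algorithm}[t]
\caption{Peeling with Fairness Guarantee (PFG)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=N/\epsilon$. Update the queues by~\eqref{eq:queue} after every round.
\FOR{frames $n=1,2,\dots$ of length $\tau_n=nT_0$}
\STATE Set $\boldsymbol\lambda=\mathbf Q(t_n)/(\eta\tau_n)$, where $t_n$ is the current round.
\STATE Train $\pi_{\boldsymbol\lambda}$ for $T_0$ rounds as in Section~\ref{sec:price}.
\STATE Follow $\pi_{\boldsymbol\lambda}$ for the rest of the frame.
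\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Remark}: In Lemma~\ref{lem:price}, the ratio $\alpha$ multiplies the reward but not the price term. This is why the fairness constraints are met exactly although the reward is only approximated.

\section{Main Results}\label{sec:results}

\subsection{Feasibility Optimality}

We begin with fairness. The guarantee needs no slack in $\mathbf r$.

\begin{theorem}\label{thm:fair}
For every feasible $\mathbf r$, every arm $i$, and every $T$, PFG satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E[d_i(t)]\ge r_i-O\Big(\sqrt{N\alpha/\epsilon}\;(T_0/T)^{1/4}\Big).
\]
In particular, the constraints~\eqref{eq:fair} hold.
\end{theorem}

The proof is in Appendix~\ref{app:drift}.

\subsection{Upper Bound on Regret}

\begin{theorem}\label{thm:regret}
For every feasible $\mathbf r$ and every $T$, PFG satisfies
\[
R^\alpha(T)\le3\epsilon+4\sqrt{T_0/T},
\]
where $\alpha=O(\min\{m,N^{1/4}\}\log^3(N/\epsilon))$ and $T_0=\poly(N/\epsilon)$.
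\end{theorem}

The proof is in Appendix~\ref{app:drift}. It rests on Lemmas~\ref{lem:chain}--\ref{lem:price}, which are proved in Appendices~\ref{app:price} and~\ref{app:filter}.

\emph{Remark}: Taking $\epsilon$ to be a small power of $1/T$ gives regret $\poly(N)\,T^{-\Omega(1)}$ at the ratio $O(N^{1/4}\log^3(NT))$. The exponent $1/4$ comes from a balance in Lemma~\ref{lem:filter}. Measured in units of the value of a random sample, a filter suffers three losses of order $\kappa$ and one of order $N/\kappa^3$. We have not optimized the polynomial $T_0$, and its degree is large.

\subsection{Lower Bound on the Ratio}

The next theorem shows that a polynomial loss is caused by sleeping arms alone.

\begin{theorem}\label{thm:lower}
Suppose that $h\triangleq\min\{m,\lfloor(N/2m)^{1/3}\rfloor\}\ge1$. For every $T$ and every policy, there is an instance with $\mathbf r=\mathbf 0$, deterministic rewards, and $R^*=1$ on which
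\[
\frac1T\sum_{t=0}^{T-1}\E f(S(t))=O\Big(\frac{\log^7(NT)}{h}\Big).
\]
This holds even if the policy knows $P_{\mathbf A}$, has unlimited computing power, and receives $N^2$ further bits of its choice about $f$ after each round.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\emph{Remark}: Suppose that a policy guarantees $R^\alpha(T)\le1/N$ for some $T=\poly(N)$. Then Theorem~\ref{thm:lower} gives $\alpha=\tilde\Omega(h)$. Together with Theorem~\ref{thm:regret}, this shows that the optimal ratio is $\tilde\Theta(m)$ for $m\le N^{1/4}$ and that its maximum over $m$ is $\tilde\Theta(N^{1/4})$. Fairness constraints and noise do not raise this maximum. Semi-bandit feedback and unlimited computation do not lower it.

\section{Applications to Learning and Sketching}\label{sec:app}

A platform may also want to predict the value of a group from records of past groups. This is the PMAC model of~\cite{bh}. The learner receives pairs $(S,f(S))$, with the sets drawn i.i.d.\ from an unknown distribution. It \emph{learns within a factor $\beta$} if, with probability at least $1-\delta$, it outputs a function $\hat f$ such that
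\[
\hat f(S)\le f(S)\le\beta\hat f(S)
\]
holds with probability at least $1-\epsilon$ for a fresh set $S$. A \emph{$\beta$-sketch} is a function $\hat f$ that satisfies these inequalities for every $S$.

\begin{theorem}\label{thm:pmac}
Nonnegative monotone submodular functions on $N$ elements can be learned within a factor $O(N^{1/3}\log N)$ under every distribution, using $\poly(N,1/\epsilon,\log(1/\delta))$ samples and expected time. Every such function also has an $O(N^{1/3}\log N)$-sketch that can be evaluated in polynomial time. The sketch consists of $\poly(N)$ bits and $O(N\log N)$ output values.
\end{theorem}

The proof is in Appendix~\ref{app:pmac}.

\emph{Remark}: The matroids of~\cite{bh} force a factor $\tilde\Omega(N^{1/3})$ for both tasks, so the exponent $1/3$ is optimal. Since XOS functions need $\tilde\Omega(\sqrt N)$~\cite{bdfknr,bciw}, the theorem separates the two classes. It does not conflict with the lower bound of~\cite{ghim}, because we do not claim that a sketch can be found with polynomially many value queries.

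\section{Conclusion}\label{sec:conclusion}

We showed that the optimal ratio for CSMAB-F with unknown submodular rewards is $\tilde\Theta(N^{1/4})$ in the worst case over $m$, and that a polynomial-time, feasibility-optimal algorithm attains it. The same method shows that the optimal factor for learning and sketching monotone submodular functions is $\tilde\Theta(N^{1/3})$.

Our bounds do not match when $m$ is much larger than $N^{1/4}$. Is $(N/m)^{1/3}$ the right ratio there? It is also open to find the best ratio under matroid constraints, and to obtain a regret bound of practical size.

\appendix

\subsection{Proofs of Theorems~\ref{thm:fair} and~\ref{thm:regret}}\label{app:drift}

Let $L_n=\frac12\|\mathbf Q(t_n)\|_2^2$, and let $\pi_n$ be the policy trained in frame $n$. Let $\Delta_i$ be the number of plays of arm $i$ in that frame. By~\eqref{eq:queue}, $Q_i(t_{n+1})\le[Q_i(t_n)-\Delta_i]^++r_i\tau_n$. Squaring and summing gives
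\[
L_{n+1}-L_n\le N\tau_n^2+\mathbf Q(t_n)\cdot(\tau_n\mathbf r-\boldsymbol\Delta).
\]
Given the past and the training, $\E\Delta_i\ge\tau_nx_i(\pi_n)-T_0$. Moreover,
\[
T_0\|\mathbf Q(t_n)\|_1\le T_0Nt_n\le N\tau_n^2.
\]
Now substitute $\mathbf Q(t_n)=\eta\tau_n\boldsymbol\lambda$, and apply Lemma~\ref{lem:price} to an optimal policy $\pi$, for which $\mathbf x(\pi)\ge\mathbf r$. Since $2N/\eta=2\epsilon$, we obtain
\begin{equation}\label{eq:drift}
\E[L_{n+1}-L_n]\le\eta\tau_n^2\big(\alpha\,\E V(\pi_n)-R^*+3\epsilon\big).
\end{equation}
Both theorems are trivial for $T<T_0$. Let $n\ge1$ be the number of frames completed within $T$ rounds, so that $n\le\sqrt{2T/T_0}$.

\emph{Fairness.} As $V(\pi_n)\le1$, summing~\eqref{eq:drift} gives $\E L_{n+1}=O(\eta\alpha T_0^2n^3)$. Therefore
\[
\E Q_i(T)\le\sqrt{2\E L_{n+1}}+\tau_{n+1}=O\big(\sqrt{\eta\alpha}\,T_0^{1/4}T^{3/4}\big).
\]
Theorem~\ref{thm:fair} follows because $\sum_{t<T}d_i(t)\ge r_iT-Q_i(T)$.

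\emph{Regret.} Since $L_1=0$, $L_k\ge0$, and $\tau_k$ increases, we have $\sum_{k\le n}(L_{k+1}-L_k)/\tau_k\ge0$. Dividing~\eqref{eq:drift} for frame $k$ by $\alpha\eta\tau_k$ and summing gives
\[
\sum_{k\le n}\tau_k\big(R^*/\alpha-\E V(\pi_k)\big)\le3\epsilon T.
\]
The training rounds and the unfinished frame take at most $(2n+1)T_0\le4\sqrt{TT_0}$ rounds. Each of them adds at most one to the cumulative regret. This proves Theorem~\ref{thm:regret}. \qed

\subsection{Proof of Lemma~\ref{lem:price}}\label{app:price}

There are $O(\log^4(N/\delta))$ cells. A cell of probability at least $\delta$ supplies a fresh copy of $B^\ell$ at least once per $1/\delta$ rounds on average. By Hoeffding's inequality and Lemma~\ref{lem:filter}, a polynomial $T_0$ ensures that all cells are finished and that all estimates and filters are as specified, except with probability $O(\delta\log^4(N/\delta))$. Condition on this event.

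Write $\cost(\pi)$ for the expected cost of a policy. The quantity $\boldsymbol\lambda\cdot\mathbf x(\pi)+\cost(\pi)$ does not depend on $\pi$. So we must compare $V(\pi)-\cost(\pi)$ with $\alpha V(\pi_{\boldsymbol\lambda})-\cost(\pi_{\boldsymbol\lambda})$. Let
\[
V_0=\E f(\Top(Z)),\qquad U=\sum_{\text{active cells}}\PP(\text{cell})\,u_j,
\]
where $j$ is the sample size chosen for the cell.

\emph{The policy $\pi$.} Let $S$ be the set it plays, and let $O=S\setminus\Top(Z)$. If $O\ne\emptyset$, let $k$ be the power of two with $k\le|O|<2k$. Then $S$ omits at least $|O|$ arms of $\Top(Z)$, so
\[
\cost(S)\ge\sum_{e\in O}c_k(e).
\]
An arm with $c_k(e)>1$ costs more than its value. Every other arm of $O$ lies in the set $B^0$ of exactly one pair $(k,c)$, and then $c_k(e)\ge c/2-\delta$. Put $O_{k,c,\ell}=O\cap(B^\ell\setminus B^{\ell+1})$ for this $k$, and let these sets be empty for all other $k$. By subadditivity,
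\begin{align*}
f(S)-\cost(S)\le{}&f(\Top(Z))+m\delta+\sum_{k,c}|B^{\bar\ell}|\\
&+\sum_{k,c,\ell}\Big(f(O_{k,c,\ell})-\frac c2|O_{k,c,\ell}|\Big).
\end{align*}
On every cell, $\E|B^{\ell+1}|\le s/4\le\E|B^\ell|/2$. Hence $\E|B^{\bar\ell}|\le\delta$.

We bound the conditional mean of a term of the last sum on each kind of cell.
\begin{itemize}
\item On a dropped cell it is at most one, and the cell has probability at most $2\delta$.
\item If $j=1$ satisfies the inequality of step 3, it is at most zero by~\eqref{eq:filter}.
\item On an active cell it is at most $3C\kappa u_j$ by~\eqref{eq:filter}. Indeed, either $C\kappa u_j/j\le c/2$, or $j=k$ and $|O_{k,c,\ell}|\le2j$.
\end{itemize}
It follows that
\begin{equation}\label{eq:comp}
V(\pi)-\cost(\pi)\le V_0+3C\kappa U+O\big(\delta N\log^4(N/\delta)\big).
\end{equation}

\emph{The policy $\pi_{\boldsymbol\lambda}$.} A swap on an active cell costs at most $cj$. If no sample size satisfied the inequality of step 3, then $cj<2C\kappa u_j$. Otherwise $j\ge2$ and $c(j-1)<2C\kappa u_{j-1}\le6C\kappa u_j$. In both cases $cj\le12C\kappa u_j$. By monotonicity, the swap earns at least $u_j-3\delta$ on average over the cell. Hence
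\begin{align*}
\alpha V(\pi_{\boldsymbol\lambda})-\cost(\pi_{\boldsymbol\lambda})
&\ge\frac\alpha2V_0+\frac{\alpha-12C\kappa}{2\Gamma}\,U-2\alpha\delta\\
&\ge V_0+3C\kappa U-2\alpha\delta.
\end{align*}

If the training fails, the shortfall is at most $1+m$, since a swap never costs more than $m$. Together with~\eqref{eq:comp}, the expected shortfall is $O(\delta N\log^4(N/\delta))$. This is at most $\epsilon$ for a suitable $\delta$ with $1/\delta=\poly(N/\epsilon)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:filter}}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Extend the chain to length $N^2$. Given $B_1,\dots,B_{i-1}$, the center $C_i$ and the residue of $B$ under the first $i-1$ centers are i.i.d. So the mean collision probability at length $i-1$ equals $\PP(P_i(B)\ne\emptyset)$. These $N^2$ probabilities sum to at most $\kappa$, which proves (a). The piece $P_i(B)$ is unchanged when $B$ and $B_i$ are exchanged, and the length $k$ is independent of all the sets. This proves (b) term by term.
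\end{proof}

We turn to Lemma~\ref{lem:filter}.

\emph{Case 1.} With probability at least $1-\delta$, every arm with $\PP(e\in B)\ge1/(8N)$ is played $M$ times, and every average is within $u$ of $f(\{e\})$. The rarer arms contribute at most $1/8$ to $\E|\Phi(B)|$. The other kept arms have $f(\{e\})\ge8u$. They contribute at most $s/8$, because
\[
\E\sum_{e\in B}f(\{e\})\le s\,\E b_1(B)\le su.
\]
A discarded arm has $f(\{e\})\le10u\le10\kappa u/j$, which gives~\eqref{eq:filter}.

\emph{Case 2.} Each arm of $B$ is in $D_j(B)$ with probability at least $1/2$. By~\eqref{eq:frac}, $\E f(O)\le\E f(B)\le2u$.

\emph{Case 3.} Here $\kappa<m$, so $\kappa^4\ge N$. The proof has four steps.

\emph{Step 1: sampling errors.} Call $Y$ \emph{valid} if it contains every $32$-ordinary arm and only $64$-ordinary arms. Since $u\ge\delta$, it suffices for this to estimate $p_e$ and $q_e$ within $1/\poly(N/\delta)$. By Hoeffding's inequality, all $M$ sets $Y$ are valid with probability at least $1-\delta/2$. For the analysis, replace each invalid $Y$ by the set of $32$-ordinary arms.

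Let $v_e(X)$ and $\sigma_e(X)$ be the expectations of $\hat v_e(X)$ and $\hat\sigma_e(X)$. The centers do not depend on the probes, so for one random chain
\begin{align*}
v_e(X)&=\PP(e\in\rho(X)\setminus Y),\\
\sigma_e(X)&=\E\sum_ig_e(B_i)\one\{e\in P_i(X)\}.
\end{align*}
The terms being averaged are independent across chains and bounded by $2N$. Apply Hoeffding's inequality with a union bound over the $N2^N$ pairs $(e,X)$. With probability at least $1-\delta/2$, all $\hat v_e(X)$ are accurate within $1/8$ and all $\hat\sigma_e(X)$ within $u/(2j)$. Then
\begin{align}
e\text{ is kept}&\ \Rightarrow\ v_e(X)\ge\tfrac12\ \text{ or }\ \sigma_e(X)\ge\tfrac{8u}{j},\label{eq:kept}\\
e\text{ is discarded}&\ \Rightarrow\ v_e(X)\le\tfrac34\ \text{ and }\ \sigma_e(X)\le\tfrac{9u}{j}.\label{eq:disc}
\end{align}
Fix such a filter. From now on, the chain and its valid set $Y$ are drawn afresh, independently of $(B,O)$.

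\emph{Step 2: the number of kept arms.} By~\eqref{eq:gsum}, $\sum_eq_e\le su/j$. An arm outside $Y$ violates one of the conditions~\eqref{eq:ordinary} with $a=32$. So $\sum_{e\notin Y}p_e\le s/32+s/32$, and
\[
\E\sum_{e\in B}v_e(B)\le s/16.
\]
By Lemma~\ref{lem:chain}(b) and~\eqref{eq:gsum},
\[
\E\sum_{e\in B}\sigma_e(B)=\E\sum_i\sum_{e\in P_i(B)}g_e(B)\le\frac{su}j.
\]
Now~\eqref{eq:kept} gives $\E|\Phi(B)|\le s/8+s/8$.

\emph{Step 3: the pieces.} Let $X=\rho(B)\cap Y$. By~\eqref{eq:disc}, each arm of $O$ lies in a piece or in $X$ with probability at least $1/4$ over the chain. By~\eqref{eq:frac} and subadditivity,
\begin{equation}\label{eq:split}
\tfrac14\E f(O)\le\E\sum_if(O\cap P_i(B))+\E f(O\cap X).
\end{equation}
For a nonempty piece, apply~\eqref{eq:marg} with $F=D_{j-1}(B_i)$ and average over $F$:
\[
f(O\cap P_i(B))\le b_j(B_i)+\sum_{e\in O\cap P_i(B)}g_e(B_i).
\]
Sum this over the at most $\kappa$ nonempty pieces. By Lemma~\ref{lem:chain}(b), we may replace $b_j(B_i)$ by $b_j(B)$ in expectation. With~\eqref{eq:disc}, this gives
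\begin{equation}\label{eq:pieces}
\E\sum_if(O\cap P_i(B))\le\kappa u+\frac{9u}j\,\E|O|.
\end{equation}

\emph{Step 4: the residue.} Fix the chain and $Y$, and write $p(W)=\sum_{e\in W}p_e$. Apply~\eqref{eq:marg} with $F=D_{j-1}(B)$, and use that the arms of $Y$ are $64$-ordinary. For every fixed $W\subseteq Y$,
\begin{equation}\label{eq:static}
\E f(X\cap W)\le u+\sum_{e\in W}q_e\le u+\frac{64u}{j}\,p(W).
\end{equation}
We will apply this to random sets $W$ that are independent of $X$. It cannot be applied to $O$, which may depend on $X$.

Let $X_1,\dots,X_\kappa$ be fresh copies of $X$. Obtain $F_l$ by keeping each arm of $X_l$ independently with probability $\kappa/s$. Since $p(Y)\le s$ and $\kappa<j$, inequality~\eqref{eq:static} gives $\E f(F_l)\le65u$. Let $\theta=256\kappa u/j$, and define
\begin{align*}
H_l&=\{e\in Y:f(e\mid F_1\cup\dots\cup F_l)>\theta\},\\
G_l&=F_l\cap H_{l-1}.
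\end{align*}
The sets $H_l$ decrease with $l$. We show that $p(H_\kappa)$ is small by bounding
\[
\Lambda\triangleq\sum_{l=1}^\kappa\E|X\cap G_l|=\sum_{l=1}^\kappa\E\,p(G_l)
\]
from both sides.

The set $F_l$ is independent of $H_{l-1}$, and $p_e\ge s/(64N)$ on $Y$. So
\begin{equation}\label{eq:lamlow}
\Lambda=\frac\kappa s\sum_{l=1}^\kappa\E\sum_{e\in H_{l-1}}p_e^2\ge\frac{\kappa^2}{64N}\,\E\,p(H_\kappa).
\end{equation}

For the other side, add the sets $X\cap G_1,\dots,X\cap G_\kappa$ one after another. Before step $l$, the union lies in $F_1\cup\dots\cup F_{l-1}$. Hence each nonempty $X\cap G_l$ raises its value by more than $\theta$. Condition on $X$, $X_l$, and $H_{l-1}$. If $|X\cap X_l|<s/\kappa$, then $|X\cap G_l|$ is binomial with mean at most one, so it is positive with probability at least half its mean. The event $|X\cap X_l|\ge s/\kappa$ has probability at most $\chi$. Applying~\eqref{eq:static} to $W=\bigcup_lG_l$, we get
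\[
\frac\theta2(\Lambda-\kappa N\chi)\le\E f\Big(X\cap\bigcup_lG_l\Big)\le u+\frac{64u}j\Lambda\le u+\frac\theta4\Lambda.
\]
Thus $\Lambda\le j/(64\kappa)+2\kappa N\chi$. By~\eqref{eq:lamlow} and $N\le\kappa^4$,
\begin{equation}\label{eq:high}
\E\,p(H_\kappa)\le\frac{Nj}{\kappa^3}+\frac{128N^2\chi}{\kappa}\le\kappa j+\frac{128N^2\chi}\kappa.
\end{equation}

Finally, split $O\cap X$ according to membership in $H_\kappa$. Use~\eqref{eq:marg} with $F=\bigcup_lF_l$ outside $H_\kappa$, and~\eqref{eq:static} inside it:
\[
\E f(O\cap X)\le65\kappa u+\theta\,\E|O|+u+\frac{64u}j\,\E\,p(H_\kappa).
\]
Insert~\eqref{eq:high} and average over the chain, using Lemma~\ref{lem:chain}(a). The result is $O(\kappa u(1+\E|O|/j))$. Together with~\eqref{eq:split} and~\eqref{eq:pieces}, this proves~\eqref{eq:filter}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this subsection is local. Let
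\begin{gather*}
K=N^4T,\qquad\lambda=\lceil\ln K\rceil+8,\\
w=\lceil\log_2m\rceil+2,\qquad z=2w\lambda.
\end{gather*}
We build $K$ availability sets. Each contains $h$ hidden arms of total value one, and all its other arms together are worth little.

\emph{Step 1: hiding one arm in a block.} A \emph{block} is a copy of $[m]$. Give each $e\in[m]$ a \emph{signature} $I_e\subseteq[2z]$, formed by $w$ independent uniform draws. Draw $16K$ sets $U\subseteq[2z]$, each containing every point independently with probability $1-1/w$. With positive probability, all of the following hold:
\begin{itemize}
\item[(i)] each $z$-subset of $[2z]$ contains the signatures of fewer than $2z$ arms;
\item[(ii)] each $z$-subset lies in fewer than $2z$ of the sets $U$;
\item[(iii)] at least $K$ of the sets $U$ contain the signatures of at least $m/8$ arms.
\end{itemize}
Indeed, (i) fails with probability at most $4^z(m2^{-w})^{2z}\le4^{-z}$, and (ii) with probability at most $4^z(16Ke^{-z/w})^{2z}\le4^{-z}$. Given the signatures, a set $U$ contains on average at least $(1-1/w)^wm\ge m/4$ of them. So it contains at least $m/8$ with probability at least $1/8$. By Chebyshev's inequality, (iii) fails with probability at most $2/K$.

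Fix such signatures and $K$ sets $U_1,\dots,U_K$ as in (iii). Let $E_k=\{e:I_e\subseteq U_k\}$, and take any arms $o_k\in E_k$. Define
\begin{gather*}
W(S)=\bigcup_{e\in S}I_e,\qquad\Omega(W)=\{o_k:W\subseteq U_k\},\\
g(S)=\varphi(|W(S)|)+|S\cap\Omega(W(S))|,
\end{gather*}
where $\varphi(0)=0$ and $\varphi(x+1)-\varphi(x)=6z(2z-x)$. The second term of $g$ is at most $2z$, by (i) if $|W(S)|\le z$ and by (ii) otherwise. Hence $g\le G\triangleq20z^3$.

Let $e\notin S$. If $I_e\subseteq W(S)$, then $g(e\mid S)=\one\{e\in\Omega(W(S))\}$. Otherwise $g(e\mid S)\ge6z-2z$. So $g$ is monotone, and
\begin{equation}\label{eq:hidden}
g(o_k\mid S)\ge1\quad\text{for all }S\subseteq E_k\setminus\{o_k\}.
\end{equation}
For submodularity, let $S\subseteq S'$ and $e\notin S'$. There are three cases.
\begin{itemize}
\item Suppose $I_e\subseteq W(S)$. Both marginal values are the indicators above, and $\Omega(W(S'))\subseteq\Omega(W(S))$.
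\item Suppose $W(S)=W(S')=W$, and put $W^+=W\cup I_e$. Then $g(e\mid S)$ is a term depending only on $W$ and $e$, minus $|S\cap(\Omega(W)\setminus\Omega(W^+))|$. This does not increase from $S$ to $S'$.
\item Otherwise $e$ adds a new point to $W(S)$, and $|W(S')|>|W(S)|$. The marginal value of the first term of $g$ then falls by at least $6z$, while that of the second rises by at most $4z$.
\end{itemize}

\emph{Step 2: joining the blocks.} Arrange $2h^3m\le N$ arms into $h$ rows of $2h^2$ blocks each. Any other arms are worthless and never available. Let each $k\in[K]$ pick one uniformly random block in every row. For $J\subseteq[K]$, let $\gamma(J)$ be $h|J|$ minus the number of distinct blocks picked by $J$.

If $|J|\le2h$, each of the $h|J|$ picks repeats an earlier one with conditional probability at most $1/h$. Hence, for nonempty $J$,
\[
\PP(\gamma(J)\ge\lambda|J|)\le(e/\lambda)^{\lambda|J|}\le e^{-\lambda|J|}.
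\]
By a union bound, we can fix the picks so that
\begin{equation}\label{eq:expand}
\gamma(J)\le\lambda|J|\quad\text{whenever }|J|\le2h.
\end{equation}

In every block, choose each $o_k$ uniformly from $E_k$, with all choices independent. From now on, $g$ denotes the sum of the functions of Step 1 over all blocks. Let $A_k$ be the union of the copies of $E_k$ in the $h$ blocks picked by $k$. Let $O_k\subseteq A_k$ consist of the arms $o_k$ of those blocks. Put $A_k^-=A_k\setminus O_k$ and $A_J^-=\bigcup_{k\in J}A_k^-$. With $b=(G+2)\lambda$, define
\begin{align*}
\Psi(S,J)&=g(S\cup A_J^-)-\sum_{k\in J}g(A_k^-)+b|J|,\\
f(S)&=\frac1h\min\Big\{h,\ \min_{|J|\le h}\Psi(S,J)\Big\}.
\end{align*}
Comparing block by block gives $g(A_J^-)\ge\sum_{k\in J}g(A_k^-)-G\gamma(J)$. So~\eqref{eq:expand} implies
\begin{equation}\label{eq:psi}
\Psi(S,J)\ge g(S\cup A_J^-)-g(A_J^-)+2\lambda|J|\quad\text{if }|J|\le2h.
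\end{equation}
Thus $f$ is monotone, takes values in $[0,1]$, and has $f(\emptyset)=0$.

We check that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. If $f(S)$ or $f(S')$ equals one, this follows from monotonicity. Otherwise let $J$ and $J'$ be their minimizers. Since $g$ is monotone and submodular,
\begin{multline*}
\Psi(S,J)+\Psi(S',J')\\
\ge\Psi(S\cup S',J\cup J')+\Psi(S\cap S',J\cap J').
\end{multline*}
The last term is at least $hf(S\cap S')$. The term before it is at least $hf(S\cup S')$. This holds by definition if $|J\cup J'|\le h$, and otherwise the term is at least $h$ by~\eqref{eq:psi}.

Next, $f(O_k)=1$. By~\eqref{eq:hidden}, $\Psi(O_k,\emptyset)\ge h$. If $1\le|J|\le h$, then at most $\gamma(J\cup\{k\})\le2\lambda|J|$ blocks of $k$ are picked by another member of $J$. By~\eqref{eq:hidden}, each remaining block of $k$ contributes at least one to $g(O_k\cup A_J^-)-g(A_J^-)$. So~\eqref{eq:psi} gives $\Psi(O_k,J)\ge h$.

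On the other hand, taking $J=\{k\}$ shows that
\begin{equation}\label{eq:low}
f(S)\le\frac{b+G\,|S\cap O_k|}{h}\quad\text{for all }S\subseteq A_k.
\end{equation}

\emph{Step 3: the hidden arms cannot be learned.} Let $A(t)=A_{k_t}$, where the $k_t$ are independent and uniform on $[K]$. We reveal $k_t$ to the player. The distribution $P_{\mathbf A}$ does not depend on the hidden arms, and $R^*=1$ because $|O_k|=h\le m$.

Fix a round $t<T$. Condition on $k_0,\dots,k_{t-1}$ and on the player's random seed. Since $hf$ is integer-valued, the feedback $\mathcal H$ received so far has at most $2N^2T$ bits. The sets $O_k$ are independent, so their mutual informations with $\mathcal H$ sum to at most $2N^2T$ bits. By Pinsker's and Jensen's inequalities, the total variation distance between the law of $(O_k,\mathcal H)$ and the product of its marginals is at most $1/N$ on average over $k$.

If $O_k$ were independent of $\mathcal H$, each played arm would lie in $O_k$ with probability at most $8/m$, by (iii). Since $k_t$ is uniform and independent of the past and of the hidden arms,
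\[
\E|S(t)\cap O_{k_t}|\le8+h/N\le9.
\]
By~\eqref{eq:low}, $\E f(S(t))\le(b+9G)/h=O(\log^7(NT)/h)$. After averaging over $t$, some fixed choice of the hidden arms gives the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:pmac}}\label{app:pmac}

In this subsection, $\kappa=\lceil N^{1/3}\rceil$, $\bar\ell=\lceil\log_2(8N)\rceil$, and $\beta=100\kappa\bar\ell$. We allow $f(\emptyset)>0$. Subadditivity and~\eqref{eq:marg} still hold.

Fix a threshold $b\ge0$. Call a set \emph{low} if its value is at most $b$ and \emph{high} if its value exceeds $\beta b$. Suppose we are given a nonempty list of low sets and a list of high sets. In Steps 1--3 we construct a \emph{rule} of $\poly(N)$ bits that accepts at least half of the first list and none of the second.

\emph{Step 1: decomposition.} Let $B$ be uniform on the list of low sets. For every set $S$ we define $S=S^0\supseteq S^1\supseteq\dots\supseteq S^{\bar\ell}$, one level at a time. A \emph{cell} is a pair $(\ell,s)$ with $\ell<\bar\ell$ and $s$ a power of two. The set $S$ belongs to it if $s/2<|S^\ell|\le s$.

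For each cell, take a chain for the law of $B^\ell$ given the cell, with $\chi\le2\kappa/N^2$. By Lemma~\ref{lem:chain}(a), a random chain has this property with probability at least $1/2$, and $\chi$ can be computed exactly from the list. Let
\[
p_e=\PP(e\in\rho(B^\ell)\mid\text{cell}),\qquad Y=\{e:p_e\ge s/(4N)\}.
\]
If no listed low set belongs to the cell, use the empty chain and $Y=\emptyset$. For $S$ in the cell, put
\[
X^\ell(S)=\rho(S^\ell)\cap Y,\qquad S^{\ell+1}=\rho(S^\ell)\setminus Y.
\]
If $S^\ell$ is empty, so are both of these sets. On each cell, $\E|B^{\ell+1}|\le s/4\le\E|B^\ell|/2$. Hence
\begin{equation}\label{eq:left}
\PP(B^{\bar\ell}\ne\emptyset)\le1/8.
\end{equation}

\emph{Step 2: a linear bound on the residue.} Fix a cell of positive probability. Let $X,X_1,\dots,X_\kappa$ be independent copies of $X^\ell(B)$ given the cell, and let $F_l=X_1\cup\dots\cup X_l$. For $e\in Y$, define $w_e=\E f(e\mid F_\kappa)$. By~\eqref{eq:marg},
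\begin{equation}\label{eq:lin}
f(W)\le\kappa b+\sum_{e\in W}w_e\quad\text{for every }W\subseteq Y.
\end{equation}

These weights are small on a typical $X$. Add the sets $X\cap X_1,\dots,X\cap X_\kappa$ one after another. By submodularity,
\[
b\ge f(X)\ge\sum_{l=1}^\kappa\ \max_{e\in X\cap X_l}f(e\mid F_{l-1}),
\]
where an empty maximum is zero. If $|X\cap X_l|<s/\kappa$, the $l$-th maximum is at least $\kappa/s$ times $\sum_{e\in X\cap X_l}f(e\mid F_{l-1})$. This sum has mean at least $\sum_{e\in Y}p_e^2w_e$. It never exceeds $Nb$, and the event $|X\cap X_l|\ge s/\kappa$ has probability at most $\chi$. Therefore
\[
b\ge\frac{\kappa^2}s\Big(\sum_{e\in Y}p_e^2w_e-Nb\chi\Big).
\]
Using $p_e\ge s/(4N)$, $N\le\kappa^3$, and $\chi\le2\kappa/N^2$, we get
\begin{equation}\label{eq:wsmall}
\E\sum_{e\in X}w_e\le\frac{4N}s\Big(\frac{sb}{\kappa^2}+Nb\chi\Big)\le12\kappa b.
\end{equation}

\emph{Step 3: the rule.} For any weights $w$ indexed by a cell and an arm, let $w(S)$ be the total weight of the arms of the sets $X^\ell(S)$, each taken in its cell. These sets are disjoint, so $w(S)$ has at most $N$ terms.

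Each level removes from $S$ at most $\kappa$ pieces, and each piece is a subset of a low set. With the weights of Step 2, inequality~\eqref{eq:lin} gives
\[
f(S)\le2\kappa\bar\ell b+w(S)\quad\text{whenever }S^{\bar\ell}=\emptyset.
\]
Also, $\E w(B)\le12\kappa\bar\ell b$ by~\eqref{eq:wsmall}. Hence the following linear program in $w'\ge0$ is feasible:
\begin{gather*}
\E w'(B)\le1,\\
w'(S)\ge8\ \text{ for each listed high set $S$ with }S^{\bar\ell}=\emptyset.
\end{gather*}
Indeed, $w'=w/(12\kappa\bar\ell b)$ is a solution if $b>0$. If $b=0$, there are no such high sets, and $w'=0$ is a solution.

Solve the program, round the weights up to multiples of $1/N$, and cap them at $8$. The constraints for high sets still hold, and now $\E w'(B)\le2$. The rule accepts $S$ if $S^{\bar\ell}=\emptyset$ and $w'(S)<8$. It accepts no listed high set. By~\eqref{eq:left} and Markov's inequality, it accepts at least $5/8$ of the listed low sets. It is specified by the centers, the sets $Y$, and the rounded weights, which take $\poly(N)$ bits.

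\emph{Step 4: the learner.} Let $\mathcal B$ be the set of values of $f$, each positive value rounded up to a power of two. A nonempty set has value between $v$ and $Nv$, where $v$ is its largest singleton value. So $|\mathcal B|=O(N\log N)$.

Draw $n$ samples. For each $b\in\mathcal B$ that arises by rounding a sample value, build a rule from the low and high samples. Delete the accepted low samples and repeat until none is left. This takes at most $1+\log_2n$ rules for each $b$. Define $\hat f(S)=b/2$, where $b$ is the least threshold at which some rule accepts $S$. If there is none, let $\hat f(S)=0$.

Consider a sample $S$ and this least threshold $b$. The sample is accepted at its own rounded value, so $b\le2f(S)$. It is not high for $b$, so $f(S)\le\beta b$. Thus every sample satisfies
\begin{equation}\label{eq:sandwich}
\hat f(S)\le f(S)\le2\beta\hat f(S).
\end{equation}
The function $\hat f$ belongs to a class of size $\exp(\poly(N)\log n)$ that depends on $f$ and $n$ but not on the samples. A member of the class that violates~\eqref{eq:sandwich} with probability more than $\epsilon$ satisfies it on all $n$ samples with probability at most $e^{-\epsilon n}$. By a union bound, $n=\poly(N,1/\epsilon,\log(1/\delta))$ samples suffice. All steps take expected polynomial time.

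For the sketch, run the same construction on the list of all $n=2^N$ sets. It produces at most $N+1$ rules for each threshold, and~\eqref{eq:sandwich} then holds for every $S$. \qed

\end{document}
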